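# Path-specific harm under an exclusion restriction: A sharp square-root law

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariate-assisted bounds on the fraction negatively affected (FNA) are computed within strata and then averaged. If a covariate, such as the site of a multi-site trial, reaches the outcome only through the mediator, one joint law of potential outcomes must serve all strata. We ask how much this narrows the sharp bounds on direct, indirect and total FNA.

The three answers differ. The bounds on direct FNA never move. A lower bound $\ell$ on total FNA rises to at most $\sqrt{2\ell}-\ell/2$ for $\ell\le 1/2$, and to at most $(1+\ell)/2$ for $\ell\ge1/2$. This curve is best possible at every $\ell$. An arbitrarily small lower bound on indirect FNA can rise arbitrarily close to one half, even when the mediator is monotone in treatment. Underlying these results is a characterization of how well the Makarov bounds of many distributions can be attained simultaneously: in the worst case, nothing improves on one rank per treatment arm.

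## 1 Introduction

A trial does not reveal how many participants were made worse off by treatment, but it restricts that number. Yan, Frauen, Schröder and Feuerriegel [1] distinguish harm along the direct path, harm through a mediator, and total harm. They bound each fraction by applying Makarov's inequality within covariate strata. Averaging over strata then allows each stratum its own extreme joint law of potential outcomes.

**Illustrative examples.**

- Hospitals in a drug trial follow different protocols for a co-medication. The hospital affects who receives it, but may have no bearing on how a patient responds.
- In the Moving to Opportunity experiment, which [1] reanalyse, vouchers changed neighbourhood poverty by different amounts in different cities. This variation has been used as an instrument for the mediator [2].

*Why should an exclusion restriction matter for harm?* Under ignorability, average effects are already identified without it. Harm depends on a joint law. Different sites compare different pairs of potential outcomes, and the couplings that are extreme for the separate pairs need not fit together.

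**Our framework.** We compare the sharp bounds in two models: the mediation diagram of [1] with independent errors, and the same diagram without the arrow from the covariate to the outcome. Both models receive the same marginal distributions. Any gain therefore comes from sharing the joint law.

**Contributions.**

1. We determine exactly which pairs of bounds, before and after the exclusion, can be approached for total FNA.
2. We show that the gain is zero for direct FNA and discontinuous for indirect FNA.
3. We characterize the guarantees available when arbitrarily many distributions are coupled at once.
4. We give exact results for binary mediators, ordinal outcomes and exponential families.

## 2 Related Work

• **Bounds on harm.** Makarov's inequality [3] and its covariate-assisted versions [4, 5] are sharp for one comparison with an unrestricted coupling in each stratum. Yan et al. [1] apply them to nested potential outcomes. ⇒ *We study strata that must share a coupling.*

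• **Mediators and individual effects.** Mediators can tighten bounds on binary probabilities of causation [6]. The closest work is Tofighi [7], on a tie-adjusted indirect estimand. It shows that bounds from nested marginals can be loose. It also gives a criterion for one response law to attain the pairwise optima within a stratum, and then averages strata separately. ⇒ *We determine how large the discrepancy across strata can be.*

• **Multiple experiments.** Wu and Mao [8] use invariance across trials to identify joint laws of discrete potential outcomes. ⇒ *Here the laws of the controlled potential outcomes do not vary. Only the comparisons between them do.*

• **Simultaneous couplings.** Any finite family of distributions can be coupled so that each pair at total variation distance $x$ disagrees with probability at most $2x/(1+x)$ [9, 10]. Optimality is studied in [10, 11]. ⇒ *We solve the corresponding problem for order reversals.*

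• **Ideas used in the proofs.** Applying Ramsey's theorem to random variables indexed by finite sets follows Trotter and Winkler [12]. Our exchange step is a quantitative form of the stability of Hilbert space [13], and is related to Megrelishvili's theorem on increasing homeomorphisms [14]. Our optimal coupling uses an instance of joint mixability of uniform laws [15].

**Research gap.** We know of no earlier bound on what an exclusion restriction can add to path-specific harm bounds, and of no sharp simultaneous version of Makarov's inequality for arbitrary families.

## 3 Problem setup

**Notation.** Write $[n]=\{1,\dots,n\}$, and let $Q_F(u)=\inf\{t:F(t)\ge u\}$ be the quantile function of a CDF $F$. Put
$$d(F,G)=\sup_t\{G(t)-F(t)\}\in[0,1].$$
This is Makarov's minimum of $\Pr(Y'<Y)$ over couplings of $Y\sim F$ and $Y'\sim G$. A *uniform pair* is a pair $(U,V)$ with both marginals uniform on $[0,1]$. It is *conditionally i.i.d.* if $U,V$ are i.i.d. given some $\sigma$-field.

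**Observed data.** We observe a finite-valued covariate $Z$, called the site, a treatment $A\in\{0,1\}$, a finite-valued mediator $M=M(A)$, and a real outcome $Y=Y(A,M)$. Larger outcomes are better. The *response vector* is $\mathbf Y=(Y(a,m))_{a,m}$. The targets, as defined in [1], are
$$
\begin{aligned}
\mathrm{FNA}_{\rm dir}&=\Pr\{Y(1,M(0))<Y(0,M(0))\},\\
\mathrm{FNA}_{\rm ind}&=\Pr\{Y(1,M(1))<Y(1,M(0))\},\\
\mathrm{FNA}_{\rm tot}&=\Pr\{Y(1,M(1))<Y(0,M(0))\}.
\end{aligned}
$$

**Assumption 3.1 (Independent errors).** Given $Z$, the three objects $A$, $(M(0),M(1))$ and $\mathbf Y$ are mutually independent, and $0<\Pr(A=1\mid Z)<1$.

**Assumption 3.2 (Exclusion).** $\mathbf Y$ is independent of $Z$.

Assumption 3.1 is the structural-equation reading of the diagram in [1], and implies sequential ignorability. Assumption 3.2 deletes the arrow $Z\to Y$.

**Configurations.** A *configuration* lists site probabilities $w_z$, mediator laws $g_a(\cdot\mid z)$, and outcome CDFs $F_{a,m}$ that do not depend on $z$. It has *overlap* if all $g_a(m\mid z)>0$. In that case it is an observed law satisfying $Y\perp Z\mid A,M$, with the treatment propensity omitted.

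Under Assumption 3.1, a model for a configuration chooses two couplings for each site. The first, $\kappa_z$, couples $g_0(\cdot\mid z)$ and $g_1(\cdot\mid z)$. The second, $\xi_z$, couples all the $F_{a,m}$. Then
$$\mathrm{FNA}_{\rm tot}=\sum_z w_z\sum_{m,m'}\kappa_z(m,m')\,\xi_z\{Y(1,m')<Y(0,m)\}.\tag{1}$$
For indirect FNA the event is $Y(1,m')<Y(1,m)$. For direct FNA it is $Y(1,m)<Y(0,m)$. Assumption 3.2 says that all $\xi_z$ are equal.

> **Sharp bounds.** For $p\in\{\mathrm{dir},\mathrm{ind},\mathrm{tot}\}$, let $\underline\theta_p$ and $\overline\theta_p$ be the infimum and supremum of $\mathrm{FNA}_p$ under Assumption 3.1. Let $\underline\theta^*_p$ and $\overline\theta^*_p$ be those under both assumptions.

A *design* is a configuration in which each $g_a(\cdot\mid z)$ is a point mass, so that the site determines both potential mediators. For a design, $\underline\theta_p$ equals the covariate-assisted Makarov lower bound of [1].

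**Example 3.3 (Four protocols).** In both arms, let the outcome be uniform on $[n]$ when $M=0$, and uniform on $\{\frac12,\dots,n-\frac12\}$ when $M=1$. One site has $(M(0),M(1))=(0,1)$ and weight $1/(3n-2)$. Three sites of equal weight have $(0,0)$, $(1,0)$ and $(1,1)$. Appendix D shows that
$$\underline\theta_{\rm tot}=\frac1{n(3n-2)},\qquad \underline\theta^*_{\rm tot}=\frac1{3n-2}\ \ge\ \sqrt{\underline\theta_{\rm tot}/3}.$$
For $n=4$, the exclusion raises the certified harm from $2.5\%$ to $10\%$.

**Objective.** We seek the largest possible gain for each pathway.

## 4 Sharp limits on the gain from exclusion

### 4.1 How far the bounds can move

Define
$$
\Phi(\ell)=\begin{cases}\sqrt{2\ell}-\ell/2,&0\le\ell\le\frac12,\\ (1+\ell)/2,&\frac12\le\ell\le1,\end{cases}
\qquad\quad
\Psi(\ell)=\frac12+\ell-\frac{\ell^2}2 .
$$

**Theorem 4.1 (Limits on the gain).** Every configuration satisfies the following.

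(a) *Direct.* The exclusion does not change the identified set.

(b) *Total.* We have $\underline\theta^*_{\rm tot}\le\Phi(\underline\theta_{\rm tot})$ and $1-\overline\theta^*_{\rm tot}\le\Phi(1-\overline\theta_{\rm tot})$.

(c) *Indirect.* We have $\underline\theta^*_{\rm ind}\le\Psi(\underline\theta_{\rm ind})$ and $1-\overline\theta^*_{\rm ind}\le\Psi(1-\overline\theta_{\rm ind})$. If $\underline\theta_{\rm ind}=0$, then $\underline\theta^*_{\rm ind}=0$.

*Proof.* See Appendix A. ∎

These limits do not depend on the number of sites, mediator levels or outcome values.

### 4.2 Optimality

**Theorem 4.2 (Attainable gains).**

(a) As the configuration ranges over those with overlap, the closure of the set of pairs $(\underline\theta_{\rm tot},\underline\theta^*_{\rm tot})$ is exactly
$$\{(\ell,h):0\le\ell\le1,\ \ell\le h\le\Phi(\ell)\}.$$
The same holds for $(1-\overline\theta_{\rm tot},\,1-\overline\theta^*_{\rm tot})$.

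(b) For every $\ell\in[0,\frac12]$ and $\varepsilon>0$, some configuration with overlap has
$$|\underline\theta_{\rm ind}-\ell|\le\varepsilon,\qquad \underline\theta^*_{\rm ind}\ge\frac12+\ell-\frac{2\ell^2}3-\varepsilon .$$
This remains true if both models also impose $M(1)\ge M(0)$.

In both parts, the outcome laws can be taken continuous, with $F_{0,m}=F_{1,m}$ for all $m$.

*Proof.* See Appendix C. ∎

For instance, a lower bound near $1\%$ stays there for direct harm. It can rise to about $13.6\%$, and no further, for total harm. For indirect harm it can rise to about $51\%$.

**Remark 4.3.** Taking the sites of a design to be principal strata gives a second interpretation. Suppose the joint law of $(M(0),M(1))$ is known. The theorems then measure what is gained by assuming that the whole response vector is independent of the mediators, instead of each coordinate separately. These are the block and coordinatewise assumptions of [7].

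## 5 Simultaneous attainment of Makarov bounds

**Motivation.** Direct harm compares disjoint pairs of coordinates of $\mathbf Y$, so its comparisons never conflict. Total harm always compares a control coordinate with a treated one. In indirect harm, a coordinate can appear on either side of a comparison.

### 5.1 The optimal rank model

A *rank model* takes a uniform pair and sets
$$Y(0,m)=Q_{F_{0,m}}(U),\qquad Y(1,m)=Q_{F_{1,m}}(V)\qquad\text{for all }m.\tag{2}$$
A comparison with Makarov bound $x$ can then be harmful only if $V-U<x$. We therefore want this event to be unlikely for all $x$ at once.

**Lemma 5.1 (Optimal rank pair).** For each $\alpha\in(0,\frac12]$, there is a uniform pair with
$$\Pr(V-U\le x)\le\alpha+\frac{1-\alpha}{2\alpha}\,x\qquad\text{for all }x\ge0 .$$

*Proof.* See Appendix A. ∎

On $[0,1]$, the lower envelope of these lines is $\Phi$.

### 5.2 Rank models suffice in the worst case

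A general coupling may use a different rank for every distribution, and may adapt to the entire family. The next lemma shows that a sufficiently rich family removes this advantage.

**Lemma 5.2 (Rank reduction).** For every $n\ge1$ and $\varepsilon>0$, there is an $N$ with the following property. Let $I_S$ and $J_S$, indexed by the $n$-subsets $S$ of $[N]$, be random variables on one space, each uniform on $[n]$. Then there are a $2n$-set $B\subseteq[N]$ and a pair $(I,J)$ with uniform marginals on $[n]$ such that
$$\mathrm{TV}\big((I_S,J_{B\setminus S}),(I,J)\big)\le\varepsilon\qquad\text{for every $n$-subset }S\subset B .$$
If $I_S=J_S$ for all $S$, then $(I,J)$ can be taken conditionally i.i.d.

*Proof.* See Appendix B. ∎

Thus the joint law of the two ranks is nearly the same however the two supports interleave. This gives a complete description of the possible guarantees.

**Theorem 5.3 (Simultaneous Makarov theorem).** Let $\psi:[0,1]\to[0,1]$ be nondecreasing and right-continuous. The following are equivalent.

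(i) Any two finite families $(F_i)$ and $(G_j)$ have a joint coupling $Y_i\sim F_i$, $Y_j'\sim G_j$ with
$$\Pr(Y'_j<Y_i)\le\psi\big(d(F_i,G_j)\big)\qquad\text{for all }i,j.$$

(ii) Some uniform pair satisfies $\Pr(V-U<x)\le\psi(x)$ for all $x\in[0,1]$.

Likewise, every single finite family has a coupling with $\Pr(Y_j<Y_i)\le\psi(d(F_i,F_j))$ for all $i,j$ if and only if (ii) holds with a conditionally i.i.d. pair.

*Proof.* See Appendix C. ∎

A conditionally i.i.d. pair has $\Pr(V\le U)\ge\frac12$. This explains the jump to one half for indirect harm.

## 6 Exact results in small models

The extremal configurations of Theorem 4.2 are very large. We now turn to three common settings. The proofs are in Appendix D.

**Proposition 6.1 (Binary mediator).** Let $M\in\{0,1\}$, and put
$$\delta_\pm=\sum_z w_z\big[\pm\{g_1(1\mid z)-g_0(1\mid z)\}\big]_+,\qquad d_+=d(F_{1,0},F_{1,1}),\qquad d_-=d(F_{1,1},F_{1,0}).$$
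Then $\underline\theta_{\rm ind}=\delta_+d_++\delta_-d_-$, and
$$\underline\theta^*_{\rm ind}=\underline\theta_{\rm ind}+\min(\delta_+,\delta_-)\,\big\{\mathrm{TV}(F_{1,0},F_{1,1})-d_+-d_-\big\}.$$

With a binary mediator, a gain for indirect harm thus requires sites that move the mediator in opposite directions. Theorem 4.2(b) shows that this requirement disappears with many levels.

**Proposition 6.2 (Ordinal outcome).** If the outcome takes $k\ge2$ values, then $\underline\theta^*_p\le(k-1)\,\underline\theta_p$ for $p\in\{\mathrm{ind},\mathrm{tot}\}$. The factor $k-1$ is best possible for both.

**Proposition 6.3 (One-parameter families).** If all $F_{a,m}$ belong to a single one-parameter natural exponential family, then $\underline\theta^*_p=\underline\theta_p$ for all three pathways.

⇒ **Takeaway:** *The exclusion does not raise the lower bounds for binary, Poisson or equal-variance Gaussian outcomes. On a five-point scale it can quadruple them.*

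## 7 Discussion

• **Conclusion.** Sharing a response law across sites has no effect on direct harm, a sharp square-root effect on total harm, and a discontinuous effect on indirect harm.

• **Practical implications.** For total harm, the stratified bounds already limit what the exclusion could establish. For example, it cannot give point identification when $\Phi(\underline\theta_{\rm tot})+\Phi(1-\overline\theta_{\rm tot})<1$. A large bound on indirect harm, in contrast, may rest almost entirely on the exclusion. Since the data test only its marginal implication $Y\perp Z\mid A,M$, both bounds should be reported.

• **Limitations.** We do not have a closed form for the extremal indirect curve. Theorems 4.1 and 4.2 locate it within $\ell^2/6$ for $0<\ell\le\frac12$. Approaching $\Phi$ uses Ramsey-sized configurations, although Example 3.3 attains the square-root order with a binary mediator. We have not treated estimation.

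## Appendix A. Limits on the gain

**Lemma A.1.** Let $u,v\in(0,1)$, $Y\sim F$ and $Y'\sim G$.

(i) If $Q_G(v)<Q_F(u)$, then $v-u<d(F,G)$.

(ii) The minimum of $\Pr(Y'<Y)$ over couplings is $d(F,G)$.

(iii) If $Q_G(v)\ge Q_F(u)$, then $u-v\le\Pr(Y'\ge Y)$ under every coupling.

*Proof.* (i) At $t=Q_G(v)$ we have $G(t)\ge v$ and $F(t)<u$.

(ii) Every coupling has $G(t)-F(t)\le\Pr(Y'\le t<Y)$. Conversely, write $d=d(F,G)$ and use the ranks $U$ and $V=U+d \bmod 1$. By (i), $Y'<Y$ requires $U+d\ge1$, which has probability $d$.

(iii) The events $\{Y\le Q_F(u)\}$ and $\{Y'\ge Q_G(v)\}$ have probabilities at least $u$ and $1-v$. On their intersection, $Y'\ge Y$. ∎

### Proof of Lemma 5.1

Put $c=1-\alpha\ge\alpha$. We first construct $X_1,X_2$, each uniform on $[0,c]$, whose difference is uniform on $[-\alpha,\alpha]$.

Let $W$ be uniform on the circle $\mathbb R/2c\mathbb Z$, and let $\|\cdot\|$ denote distance to $0$ on this circle. Independently, draw $R\in(0,\alpha]$ with
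$$\Pr(R>x)=\frac{c(\alpha-x)}{\alpha(c-x)},\qquad 0\le x<\alpha .$$
The right side equals $1$ at $x=0$, and is nonincreasing because $\alpha\le c$. Set $X_1=\|W\|$ and $X_2=\|W+R\|$. Both are uniform on $[0,c]$.

Condition on $R=r$ and represent $W$ in $[-c,c)$. The difference $X_2-X_1$ equals $-r$ on $[-c,-r]$ and $r$ on $[0,c-r]$. On each of the two remaining arcs, of length $r$, it runs linearly through $[-r,r]$. It is therefore symmetric, and for $0\le x<\alpha$,
$$\Pr(|X_2-X_1|>x)=\Pr(R>x)\Big(1-\frac xc\Big)=1-\frac x\alpha .$$
So the difference is uniform on $[-\alpha,\alpha]$.

With probability $1-\alpha$, set $(U,V)=(X_1,X_2+\alpha)$. Otherwise, draw $U$ uniformly from $[1-\alpha,1]$ and set $V=1-U$. Both marginals are uniform on $[0,1]$. In the first case $V-U$ is uniform on $[0,2\alpha]$, which gives the bound. ∎

### Proof of Theorem 4.1

Start from any model $(\kappa_z,\xi_z)$. In each part we keep the $\kappa_z$ and replace the $\xi_z$ by one common law.

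**(a)** Give the pair $(Y(0,m),Y(1,m))$ the average of its laws under the $\xi_z$, with weights proportional to $w_zg_0(m\mid z)$. If these weights all vanish, use any coupling. Make the pairs independent across $m$. All marginals and the direct FNA are preserved.

**(b)** Let the starting model have total FNA $h$. Use the rank model (2) with the pair from Lemma 5.1. Suppose a comparison in (1) had probability $x$. Its Makarov bound is then at most $x$, so Lemma A.1(i) bounds its new probability by $\Pr(V-U\le x)$. Averaging gives
$$\underline\theta^*_{\rm tot}\le\alpha+\frac{1-\alpha}{2\alpha}\,h .$$
Let $h$ tend to $\ell=\underline\theta_{\rm tot}$. Take $\alpha=\min\{\sqrt{\ell/2},\frac12\}$, or let $\alpha\downarrow0$ if $\ell=0$. The right side becomes $\Phi(\ell)$.

For the upper endpoint, exchange $U$ and $V$ in (2). By Lemma A.1(iii), a comparison that was harmless with probability $x$ is now harmless with probability at most $\Pr(V-U\le x)$. The same averaging applies.

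**(c)** Make all coordinates of $\mathbf Y$ independent. For independent uniforms, $\Pr(V-U\le x)=\Psi(x)$ on $[0,1]$. When $m\ne m'$, the arguments in (b) therefore replace a harm or no-harm probability $x$ by at most $\Psi(x)$. When $m=m'$, the probability is unchanged, and $x\le\Psi(x)$. Since $\Psi$ is concave and continuous, Jensen's inequality gives both bounds.

Finally, suppose $\underline\theta_{\rm ind}=0$. By Lemma A.1(ii) and compactness, some choice of the $\kappa_z$ satisfies
$$\sum_{z,m,m'}w_z\,\kappa_z(m,m')\,d(F_{1,m},F_{1,m'})=0.$$
Use these $\kappa_z$, and give all coordinates the same rank. By Lemma A.1(i), the indirect FNA is zero. ∎

## Appendix B. Proof of the rank reduction lemma

We use two classical results.

- **Ramsey's theorem [16].** For all positive integers $k,q,t$, there is an $N$ such that every $q$-colouring of the $k$-subsets of $[N]$ is constant on the $k$-subsets of some $t$-set.
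- **Hilbert's inequality [17].** For $x,y\in\mathbb R^r$, we have $\big|\sum_{k\ne l}x_ky_l/(l-k)\big|\le\pi\|x\|_2\|y\|_2$.

The *pattern* of two disjoint $n$-sets $(S,T)$ of integers is the word of length $2n$ that records, in increasing order, which elements of $S\cup T$ lie in $S$ (letter $\mathsf s$) and which lie in $T$ (letter $\mathsf t$).

Put $\Lambda_r=\sum_{k=2}^r1/k$. Choose $r\ge2$ large and $\eta>0$ small, so that
$$\gamma:=2\eta+n^2(2\eta+\pi/\Lambda_r)\qquad\text{satisfies}\qquad n^2\gamma+1/r\le\varepsilon .$$

**Step 1: Pair laws depend almost only on the pattern.** Each pattern $\sigma$ splits a $2n$-set $B$ into a unique pair $(S,T)$. Colour $B$ by the array of integers $\lfloor\Pr(I_S=i,J_T=j)/\eta\rfloor$, indexed by $(\sigma,i,j)$. The number of colours depends only on $n$ and $\eta$.

For $N$ depending only on $n$ and $\varepsilon$, Ramsey's theorem gives a set $H\subseteq[N]$ of size $2nr$ and numbers $p_\sigma(i,j)$ such that
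$$|\Pr(I_S=i,J_T=j)-p_\sigma(i,j)|\le\eta\tag{3}$$
whenever $S,T\subset H$ are disjoint with pattern $\sigma$.

**Step 2: Exchanging adjacent letters changes little.** Suppose $\sigma$ has $\mathsf{st}$ in positions $c,c+1$. Let $\sigma'$ have $\mathsf{ts}$ there and agree with $\sigma$ elsewhere.

Distribute the $c-1$ smallest and the $2n-c-1$ largest elements of $H$ into sets $S^\circ,T^\circ$, according to the common letters. Between these two groups remain $2nr-2n+2\ge2r$ elements. Choose $h_1<\dots<h_{2r}$ among them, and put
$$S_k=S^\circ\cup\{h_{2k-1}\},\qquad T_l=T^\circ\cup\{h_{2l}\},\qquad k,l\in[r].$$
The pair $(S_k,T_l)$ has pattern $\sigma$ if $k<l$, and pattern $\sigma'$ if $k>l$.

Fix $i,j$, and let $x_k=\mathbf 1\{I_{S_k}=i\}$ and $y_l=\mathbf 1\{J_{T_l}=j\}$. Applying Hilbert's inequality pointwise and taking expectations gives
$$\Big|\sum_{k<l}\frac{\mathbb E[x_ky_l]-\mathbb E[x_ly_k]}{l-k}\Big|\le\pi r .$$
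By (3), each numerator is within $2\eta$ of $p_\sigma(i,j)-p_{\sigma'}(i,j)$. Also $\sum_{k<l}1/(l-k)=r\Lambda_r$. Hence
$$|p_\sigma(i,j)-p_{\sigma'}(i,j)|\le2\eta+\pi/\Lambda_r .$$

**Step 3: All patterns give nearly the same law.** Every pattern can be turned into $\mathsf s^n\mathsf t^n$ by at most $n^2$ adjacent exchanges. Fix a reference pair in $H$ with that pattern. For all disjoint $n$-sets $S,T\subset H$, the law of $(I_S,J_T)$ is entrywise within $\gamma$ of the reference law. It is thus within $n^2\gamma/2$ of that law in total variation, and any two such laws are within $n^2\gamma$.

For the first claim, take any $2n$-set $B\subset H$ and let $(I,J)$ have the reference law.

**Step 4: The case $I_S=J_S$.** Choose pairwise disjoint $n$-sets $E_1,\dots,E_r\subset H$. Draw $K,L$ uniformly from $[r]$, independently of each other and of all the $I_S$. Put $(I,J)=(I_{E_K},I_{E_L})$.

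This pair has uniform marginals and is i.i.d. given the family $(I_S)$. Since $\Pr(K=L)=1/r$, Step 3 shows that its law is within $n^2\gamma+1/r\le\varepsilon$ of the law for every split of $B$. ∎

## Appendix C. Extremal configurations

### C.1 From rank pairs to designs

For $s\in\{0,\dots,n\}$, let $\sigma_s$ be the pattern of the sets $\{2i:i\in[n]\}$ and $\{2(j-s)+1:j\in[n]\}$. If $(S,T)$ has pattern $\sigma_s$, then
$$\text{the $j$th element of $T$ lies below the $i$th element of $S$}\iff j-i<s.\tag{4}$$
Let $F_S$ be the uniform law on $S$. For such a pair,
$$d(F_S,F_T)=s/n.\tag{5}$$
Indeed, the ranks $j\le s$ always satisfy (4). Under the coupling $j\equiv i+s \pmod n$, no other ranks do. Lemma A.1(ii) gives (5).

For a probability vector $\lambda$ on $\{0,\dots,n\}$, define
$$C_\lambda(x)=\sum_{s>x}\lambda_s,\qquad \ell(\lambda)=\sum_s\lambda_s\,s/n .$$
Let $v(\lambda)$ be the infimum of $\mathbb E\,C_\lambda(J-I)$ over pairs with uniform marginals on $[n]$. Let $v^+(\lambda)$ be the infimum over such pairs that are conditionally i.i.d.

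**Lemma C.1.** For every $\varepsilon>0$, there is a design with $\underline\theta_{\rm tot}=\ell(\lambda)$ and $\underline\theta^*_{\rm tot}\ge v(\lambda)-\varepsilon$. There is also a design with $\underline\theta_{\rm ind}=\ell(\lambda)$ and $\underline\theta^*_{\rm ind}\ge v^+(\lambda)-\varepsilon$. If $\lambda_0=0$, the mediator levels can be ordered so that $M(1)>M(0)$ at every site.

*Proof.* Take $N$ from Lemma 5.2. The mediator levels are the $n$-subsets of $[N]$, with $F_{0,S}=F_{1,S}=F_S$. Let $I_S$ and $J_S$ be the ranks of $Y(0,S)$ and $Y(1,S)$ within $S$. Response laws $\xi$ correspond to joint laws of these uniform ranks, and they form a polytope.

For a $2n$-set $B$, let $(S_{B,s},T_{B,s})$ be its split with pattern $\sigma_s$. Put
$$c(B,\xi)=\sum_s\lambda_s\,\xi\{J_{T_{B,s}}-I_{S_{B,s}}<s\}.$$
By Lemma 5.2, for every $\xi$ some $B$ has $c(B,\xi)\ge v(\lambda)-\varepsilon$. The payoff is linear in $\xi$. Von Neumann's minimax theorem therefore gives one probability vector $\rho$ on the sets $B$ with
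$$\sum_B\rho_B\,c(B,\xi)\ge v(\lambda)-\varepsilon\qquad\text{for every }\xi.\tag{6}$$

Let the sites be the pairs $(B,s)$ of positive weight $\rho_B\lambda_s$. At site $(B,s)$, set $M(0)=S_{B,s}$ and $M(1)=T_{B,s}$. By (4), the left side of (6) is the total FNA under the common response law $\xi$. By (5), optimizing separately at each site gives $\ell(\lambda)$.

For indirect FNA, replace $I_S$ by $J_S$ throughout and use the last sentence of Lemma 5.2.

If $s\ge1$, then (4) gives $\min T_{B,s}<\min S_{B,s}$. Ordering the levels by decreasing minimum, with ties broken arbitrarily, proves the last claim. ∎

### C.2 Proof of Theorem 4.2

**Step 0: Designs suffice.** Given a design, mix each $g_a(\cdot\mid z)$ with the uniform law on mediator levels, giving the latter weight $\delta$. The new configuration has overlap. Every coupling $\kappa_z$ puts mass at least $1-2\delta$ on the original pair of levels. By (1), all endpoints move by at most $2\delta$. If the design was monotone, monotone couplings still exist: use the same uniform draw in both arms.

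In all designs below, the two laws compared at a site have disjoint integer supports. Spreading each atom uniformly over the unit interval centred on it changes no comparison. Doing this before the mixing gives continuous outcome laws.

**Step 1: An inequality for ranks.** Let $I,J$ be uniform on $[n]$, and put $q=\Pr(J<I)$. Take an independent $\zeta$ uniform on $[0,1]$. Then $U=(I-\zeta)/n$ and $V=(J-\zeta)/n$ are uniform on $[0,1]$. Since $\mathbb EI=\mathbb EJ$,
$$\frac{\mathbb E(J-I)_+}{n}=\mathbb E\big[(U-V)\mathbf 1\{J<I\}\big]\le\int_{1-q}^1u\,du-\int_0^qv\,dv=q(1-q).\tag{7}$$

**Step 2: The curve $\Phi$ on $[0,\frac12]$.** Fix $\ell\le\frac12$, and let $b=\lfloor n\sqrt{2\ell}\rfloor$ and $\beta=b/n$. Put $\lambda_s=1/n$ for $1\le s\le b$, and $\lambda_0=1-\beta$. Then $\ell(\lambda)=b(b+1)/(2n^2)\to\ell$ as $n\to\infty$.

For integers $x$, we have $C_\lambda(x)=1$ if $x<0$, and $C_\lambda(x)\ge\beta-x/n$ if $x\ge0$. By (7),
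$$\mathbb E\,C_\lambda(J-I)\ge q+\beta(1-q)-q(1-q)=\beta-\frac{\beta^2}4+\Big(q-\frac\beta2\Big)^2 .$$
Hence $v(\lambda)\ge\beta-\beta^2/4$, which tends to $\Phi(\ell)$. By Lemma C.1 and Theorem 4.1(b), the point $(\ell,\Phi(\ell))$ is a limit of pairs arising from designs.

**Step 3: The whole region.** Combine two designs by using disjoint sites and disjoint mediator levels, with total weights $t$ and $1-t$. Both $\underline\theta_{\rm tot}$ and $\underline\theta^*_{\rm tot}$ then average with these weights. The closure of the set of pairs from designs is therefore convex.

Comparisons of two distinct constants give $(0,0)$ and $(1,1)$, and hence the diagonal. On $[\frac12,1]$, the graph of $\Phi$ is the segment from $(\frac12,\frac34)$ to $(1,1)$. The closure thus contains the diagonal, the graph of $\Phi$, and everything between them. Theorem 4.1(b) gives the reverse inclusion.

These designs have no ties. Negating the outcome therefore replaces the total FNA by one minus itself, which proves the claim for upper endpoints.

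**Step 4: Indirect harm.** Let $b=\max\{1,\lfloor2\ell n\rfloor\}$, and let $\lambda$ be uniform on $[b]$. Then $\lambda_0=0$ and $\ell(\lambda)=(b+1)/(2n)\to\ell$.

A conditionally i.i.d. pair is symmetric. With $D_y=\{y+1,\dots,y+b\}$, this gives
$$\mathbb E\,C_\lambda(J-I)=\frac12+\frac12\,\mathbb E\Big(1-\frac{|J-I|}b\Big)_+=\frac12+\frac1{2b}\sum_{y\in\mathbb Z}\Pr(I\in D_y,\,J\in D_y).$$
By conditional independence and Jensen's inequality, each summand is at least $\Pr(I\in D_y)^2$. So an independent pair attains $v^+(\lambda)$. For $\ell>0$,
$$v^+(\lambda)\longrightarrow\frac12+\int_0^{2\ell}\Big(1-\frac x{2\ell}\Big)(1-x)\,dx=\frac12+\ell-\frac{2\ell^2}3 .$$
For $\ell=0$, it suffices that $v^+(\lambda)\ge\frac12$. Lemma C.1 and Step 0 complete the proof. ∎

### C.3 Proof of Theorem 5.3

Assume (ii). By Lemma A.1(i), the variables $Y_i=Q_{F_i}(U)$ and $Y'_j=Q_{G_j}(V)$ satisfy (i). For a single family, extend the conditionally i.i.d. pair to a conditionally i.i.d. sequence $(U_i)$, and set $Y_i=Q_{F_i}(U_i)$.

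Assume (i). Take $N$ from Lemma 5.2 with $\varepsilon=1/n$, and apply (i) to two copies of the family $(F_S)$. By Lemma 5.2, (4) and (5), some pair with uniform marginals on $[n]$ satisfies
$$\Pr(J-I<s)\le\psi(s/n)+1/n\qquad(0\le s\le n).$$
Let $U_n=(I-\zeta)/n$ and $V_n=(J-\zeta')/n$, with fresh independent uniforms $\zeta,\zeta'$. Along a subsequence, $(U_n,V_n)$ converges weakly to a uniform pair $(U,V)$.

Fix $x\in[0,1]$ and put $s_n=\min\{n,\lceil nx\rceil+1\}$. Then $V_n-U_n<x$ implies $J-I<s_n$. Moreover, $s_n/n\ge x$ and $s_n/n\to x$. The portmanteau theorem for open sets and right-continuity give $\Pr(V-U<x)\le\psi(x)$.

In the single-family case, the pairs $(U_n,V_n)$ can be taken conditionally i.i.d. Their laws then have the form $\mathbb E[\mu_n\otimes\mu_n]$, for random probability measures $\mu_n$ on $[0,1]$. The space of probability measures on $[0,1]$ is compact, and $\mu\mapsto\mu\otimes\mu$ is continuous. The limit therefore has the same form. ∎

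## Appendix D. Proofs for the small models

**A cycle inequality.** Let $K_0,\dots,K_r$ each be uniform on $[n]$. For each $j$, let $q_j$ be either $\Pr(K_j<K_{j-1})$ or $\Pr(K_j>K_{j-1})$. Equality of means gives
$$\mathbb E(K_j-K_{j-1})_+=\mathbb E(K_{j-1}-K_j)_+\le(n-1)q_j.$$
Since $\Pr(K_r>K_0)\le\sum_j\mathbb E(K_j-K_{j-1})_+$, we obtain
$$\Pr(K_r\le K_0)+(n-1)\sum_jq_j\ge1.\tag{8}$$
Equality holds when all the ranks coincide.

**Example 3.3.** Let $I_m,J_m$ be the ranks of $Y(0,m),Y(1,m)$, and put $w=1/(3n-2)$. The sites $(0,0)$, $(1,0)$ and $(1,1)$ each have weight $(n-1)w$. Their harm events are $J_0<I_0$, $J_0<I_1$ and $J_1<I_1$. The site $(0,1)$ has weight $w$ and harm event $J_1\le I_0$.

Separate optimization gives $w/n$. Under a common response law, (8) for the chain $I_0,J_0,I_1,J_1$ shows that the minimum is $w$. ∎

**Proposition 6.1.** At each site, one coupling minimizes both $\kappa_z(0,1)$ and $\kappa_z(1,0)$. The minima are the positive and negative parts of $g_1(1\mid z)-g_0(1\mid z)$. At most one of them is nonzero, so Lemma A.1(ii) gives the formula for $\underline\theta_{\rm ind}$.

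By symmetry, assume $\delta_+\ge\delta_-$. Under a common response law, the indirect FNA for these mediator couplings is
$$\delta_-\Pr\{Y(1,1)\ne Y(1,0)\}+(\delta_+-\delta_-)\Pr\{Y(1,1)<Y(1,0)\}\ \ge\ \delta_-\mathrm{TV}+(\delta_+-\delta_-)d_+ .$$
For equality, couple the common part of the two laws identically. If $\mathrm{TV}>0$, the normalized remainders have CDF difference $(F_{1,1}-F_{1,0})/\mathrm{TV}$. Coupling them as in Lemma A.1(ii) attains both terms. Rearranging gives the stated formula. ∎

**Proposition 6.2.** Give all coordinates the same rank. A comparison of $F$ with $G$ is then harmful with probability at most $\sum_t\{G(t)-F(t)\}_+$, where the sum runs over the $k-1$ lowest outcome values. This is at most $(k-1)\,d(F,G)$. Averaging as in (1) proves the inequality.

For optimality, the case $k=2$ is immediate. Otherwise let $n=k-1\ge2$, and let $F_{a,i}$ be uniform on $[k]\setminus\{i\}$ for $i\in[k]$. This family also appears in [10]. Take sites $(M(0),M(1))=(i+1,i)$ for $i<k$ and $(i,i)$ for $i\le k$, each of weight $(n-1)w$. Add one site $(1,k)$ of weight $w$, where $w$ normalizes the weights.

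At the site $(1,k)$, harm occurs exactly when the new rank is at most the old rank. At every other site, it occurs exactly when the new rank is strictly smaller. Hence $\underline\theta_p=w/n$ for both pathways.

Apply (8) to $I_1,J_1,I_2,J_2,\dots,I_k,J_k$ for total harm, and to $J_1,\dots,J_k$ for indirect harm. In both cases $\underline\theta^*_p=w$. Overlap can be added by the mixing in Step 0 of Appendix C.2. ∎

**Proposition 6.3.** The construction adapts Wilson's layered coupling [18]. List the distinct densities as $f_1,\dots,f_r$, in increasing order of the natural parameter. Two properties hold for $i<j$.

1. The set $\{f_i>f_j\}$ lies to the left of $\{f_j>f_i\}$, since the likelihood ratio is monotone.
2. We have $f_l\ge\min(f_i,f_j)$ for $i<l<j$, since the log-density is concave in the parameter.

Let $D_i=\{(y,u):0<u<f_i(y)\}$. It has mass one under the product of the dominating measure and Lebesgue measure. Draw a point uniformly from $D_1$. When passing from $i$ to $i+1$, keep the point if it lies in $D_{i+1}$, and otherwise redraw it uniformly from $D_{i+1}\setminus D_i$. At stage $i$ the point is uniform on $D_i$, so its first coordinate $Y_i$ has density $f_i$. Call its CDF $F_i$.

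Property 1 gives $Y_1\le\dots\le Y_r$. By property 2, a point that lies in $D_j$ at stage $i$ does not move between stages $i$ and $j$. Hence, for $i<j$,
$$\Pr(Y_j<Y_i)=0,\qquad \Pr(Y_i<Y_j)\le\mathrm{TV}(F_i,F_j)=d(F_j,F_i),$$
where the last equality again uses property 1. Set $Y(a,m)=Y_i$ whenever $F_{a,m}=F_i$. This single response law attains every pairwise Makarov minimum, so $\underline\theta^*_p=\underline\theta_p$. ∎
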